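# REDUCING RANDOM DESIGN REGRESSION WITH DEPENDENT ERRORS TO THE INDEPENDENT CASE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with an i.i.d. design and errors that are independent of the design but may depend on one another in any way. If the errors and the regression function have bounded second moments, then $n$ observations can be randomized into $\lfloor n/3\rfloor$ i.i.d. observations from one explicit regression experiment, to any fixed accuracy in total variation. The price is a constant factor in the noise level, and no smoothness is needed. Under stretched exponential moment conditions this experiment is least favourable for every function class and every bounded loss, up to constant factors in the sample size and noise level and a small additive term. If the regression function is bounded and three quarters of the errors lie in an interval of known length, no moments are needed. The accuracy is then polynomial in $1/n$, at the price of a factor $\log n$ in the sample size and in the noise level. The latter factor is necessary for a reduction to this experiment.

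*Key words and phrases:* Nonparametric regression, dependent errors, comparison of experiments, minimax risk, deconvolution.

## 1. Introduction

Suppose that an unknown function $r$ is measured at randomly chosen points, with an instrument whose errors drift, come in bursts or have long memory. The experimenter controls the choice of the points but knows very little about the joint law of the errors. We ask what this ignorance costs.

Let $T_1,\dots,T_n$ be i.i.d. elements of an arbitrary measurable space, and let

$$Y_i=r(T_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The error vector is always assumed to be independent of $(T_1,\dots,T_n)$. Its coordinates may depend on one another in any way, and they need not be centred.

Gajek and Kałuszka (1992) bounded the $L_1$-risk of a penalized minimum distance estimator in this model, for a uniform design, centred errors and a smooth $r$. Their bound holds for every $n$ and involves the errors only through the sums of their variances and covariances. Later authors found a similar insensitivity to dependence: see Csörgő and Mielniczuk (1999), Efromovich (1999), and Kulik and Raimondo (2009). The most general result of this kind known to us is that of Yang (2001). For squared $L_2$ loss and general function classes, under conditions on the errors, he showed that the minimax rate is the worse of two rates, one determined by the class and the other by the dependence.

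All these results concern particular losses. We show that the insensitivity is a property of the data, by comparing experiments in the sense of Le Cam (1964). The known comparisons for regression assume smoothness of $r$, together with independent errors (Brown and Low (1996), Grama and Nussbaum (2002), Cai and Zhou (2009)) or a specified Gaussian dependence (Schmidt-Hieber (2014)). Our main theorems assume neither.

We now define the experiment with which (1.1) will be compared. Let $w$ be one of the submultiplicative weights

$$w(x)=(1+|x|)^p,\quad p\ge2,\qquad\text{or}\qquad w(x)=\exp(|x|^\gamma),\quad 0<\gamma<1 .$$

Write $\hat H(\omega)=\int e^{\mathrm i\omega x}H(dx)$. Fix a real even function $\chi$ with $\hat\chi=1$ on $[-1,1]$ and $\hat\chi=0$ outside $[-2,2]$. We require that $\chi$ and $\chi'$ be $O(\exp(-|x|^{\gamma'}))$ for some $\gamma'\in(0,1)$, with $\gamma'>\gamma$ for the second weight. A Gevrey cut-off function $\hat\chi$ provides this (see Hörmander (1990), Section 1.3). Positive constants $C,c$ depend only on $w$ and $\chi$, and may change from line to line.

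Let $q$ be the probability density proportional to the convolution of $1/w$ with $\chi(\cdot/4)^2$. Then

$$\hat q=0\ \text{ outside }[-1,1],\qquad c/w\le q\le C/w,\qquad q(x-y)\le w(y)q(x), \tag{1.2}$$

the inequalities being consequences of submultiplicativity. Put $q_\tau=\tau^{-1}q(\cdot/\tau)$, and let $\mu_r$ be the law of $r(T_1)$. Define a density $\nu_r$ by

$$\hat\nu_r=\hat q_\tau/\hat\mu_r\ \text{ on }[-1/\tau,1/\tau],\qquad \hat\nu_r=0\ \text{ elsewhere.} \tag{1.3}$$

The *reference law* $Q_{r,\tau}$ is the law of $(T_1,r(T_1)+Z)$, where $Z$ has density $\nu_r$ and is independent of $T_1$. Under this law the response has the marginal density $q_\tau$, whatever $r$ is. All information about $r$ lies in the association between response and design point.

Our moment conditions are

$$Ew(r(T_1)/\sigma)\le 2w(1), \tag{1.4}$$

$$\frac1n\sum_{i=1}^nEw(\epsilon_i/\sigma)\le 2w(1). \tag{1.5}$$

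For $p=2$ they hold whenever $Er(T_1)^2\le\sigma^2$ and $n^{-1}\sum E\epsilon_i^2\le\sigma^2$, which covers the setting of Gajek and Kałuszka. By Lemma A.1, (1.3) does define a density when (1.4) holds and $\tau\ge C\sigma$.

Theorem 2.1 transforms the data, under (1.4) and (1.5), into an approximate sample from $Q_{r,\tau}$ with $\tau$ of order $\sigma$. For the stretched exponential weights, Corollary 2.1 deduces that dependent errors are no worse, up to constants, than i.i.d. errors of unknown law. Theorem 2.2 dispenses with moments when $r$ is bounded and most of the errors are close together, at a logarithmic cost. Theorem 2.3 shows that neither the logarithm in the noise level nor the polynomial tails of $q$ can be improved.

Several ingredients are borrowed. Comparing location families by adding noise is classical (Torgersen (1991)), and Lou, Bresler and Pananjady (2024) convert one known noise law into another through signed kernels. The entropy bound for sampling without replacement follows Stam (1978). Han and Niles-Weed (2024) show that added noise makes such samples nearly independent, with a law that still depends on the population. We also use the series from the proof of Wiener's lemma, the symmetric unbiased estimators of Halmos (1946), and polynomial approximation in the manner of Lepski, Nemirovski and Spokoiny (1999). What appears to be new is that deconvolution by the law of the *responses* removes the unknown error law and the dependence together.

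## 2. The main results

A *randomization* is a Markov kernel applied to the data. We write $d(\text{output},Q)$ for the total variation distance between the law of its output and $Q$.

**THEOREM 2.1.** *Let $n\ge3$, $m=\lfloor n/3\rfloor$ and $\tau\ge C\sigma$. There is a randomization, depending only on $n$, $\tau$ and $q$, such that*

$$d(\text{output},Q_{r,\tau}^m)\le C\sigma/\tau$$

*for every design law, every $r$ satisfying* (1.4) *and every error vector satisfying* (1.5).

PROOF. By rescaling, let $\tau=1$. We use the notation $v$, $\|\cdot\|$, $\eta$, $b_H$, $k_H$ of Lemma A.1. Write $\mu=\mu_r$, let $F$ be the empirical law of the errors, and put $\kappa=v(\mu)+Ev(F)$. Lemma A.1(iii) gives $\kappa\le C\sigma^2$. It therefore suffices to construct a randomization for which

$$d(\text{output},Q_{r,1}^m)\le C\kappa^{1/2}\qquad\text{whenever }v(\mu)\le\eta . \tag{2.1}$$

In this case $\nu_r=k_\mu\ge 2q/3$.

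Relabel the observations by a uniform random permutation. Let $G$ be the empirical law of $Y_1,\dots,Y_m$. Draw $W_1,\dots,W_m$ independently from $k_G$ if $v(G)\le\eta$, and from $q$ otherwise. The output is

$$(T_{m+l},\,Y_{m+l}+W_l),\qquad l=1,\dots,m .$$

The new errors $Z_l=\epsilon_{m+l}+W_l$ are jointly independent of $T_{m+1},\dots,T_{2m}$. So we need only compare the law of $Z=(Z_1,\dots,Z_m)$ with $\nu_r^m$.

Put $H=F*\mu$. Since $E(G\mid F)=H$, Lemma A.1(iii) gives

$$P\{v(G)>\eta\}\le Ev(H)/\eta\le C\kappa . \tag{2.2}$$

Let $\mathcal A$ be generated by $F$ and $(T_i,\epsilon_i)$, $i\le m$, and suppose that $v(G)\le\eta$. Let $F_l$ be the empirical law of $\epsilon_{m+l},\dots,\epsilon_n$. Given $\mathcal A$ and $(\epsilon_{m+j},W_j)$, $j<l$, the variable $Z_l$ has density $k_G*F_l$. The chain rule and convexity for the Kullback–Leibler divergence, followed by its chi-square bound, yield

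$$KL\big(\mathcal L(Z\mid\mathcal A),\nu_r^m\big)\le\frac32\sum_{l=1}^mE\big(\|k_G*F_l-\nu_r\|^2\,\big|\,\mathcal A\big). \tag{2.3}$$

Comparing Fourier transforms on $[-1,1]$, we find that

$$k_G*F_l-\nu_r=b_G*q*(F_l-F)+b_G*b_\mu*q*(H-G).$$

Hence, by Lemma A.1,

$$\|k_G*F_l-\nu_r\|\le 2\|q*(F_l-F)\|+2\|q*(G-H)\| .$$

Regard $\psi(z)=q(\cdot-z)-q$ as an element of the Hilbert space with norm $\|\cdot\|$. Given $F$, the function $q*(F_l-F)$ is the centred average of at least $m$ of the $\psi(\epsilon_i)$. Likewise $q*(G-H)$ is the centred average of $m$ of the $\psi(Y_i)$.

In both cases distinct terms have nonpositive covariance. Indeed, once the independent $T_i$ are integrated out, the terms are exchangeable and their sum over all $i\le n$ is determined by $F$. Lemma A.1(i) now gives

$$E\|q*(F_l-F)\|^2+E\|q*(G-H)\|^2\le C\{Ev(F)+Ev(H)\}/m\le C\kappa/m .$$

Thus the expectation of (2.3) over the event $\{v(G)\le\eta\}$ is at most $C\kappa$. Pinsker's inequality, Jensen's inequality and (2.2) bound the distance by $C\kappa+C\kappa^{1/2}$. Since the distance is at most one, (2.1) follows. □

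Fix a class $\mathcal R$ of functions, a design law, and a decision problem about $r\in\mathcal R$ with loss in $[0,1]$. Consider four minimax risks, each for $n$ observations:

- $\rho_n^{\rm dep}(\sigma)$, when the errors are arbitrary subject to (1.5);
- $\rho_n^{\rm iid}(\sigma)$, when they are i.i.d. with an unknown law subject to (1.5);
- $\rho_n^{\rm marg}(\tau)$, when each error has the known density $q_\tau$ but their dependence is unknown;
- $\rho_n^*(\tau)$, when the observations are i.i.d. with law $Q_{r,\tau}$.

**COROLLARY 2.1.** *Let $w(x)=\exp(|x|^\gamma)$, let every $r\in\mathcal R$ satisfy* (1.4), *and let $\tau\ge C\sigma$. Then*

$$\rho^{\rm dep}_{3n}(\sigma)-\frac{C\sigma}\tau\ \le\ \rho_n^*(\tau)\ \le\ \min\Big\{\rho_n^{\rm iid}(C\tau),\ \rho_n^{\rm marg}(\tau)+\frac{C\sigma}\tau\Big\},$$

*and both $\rho_n^{\rm iid}(C\tau)$ and $\rho_n^{\rm marg}(\tau)$ are at most $\rho_n^{\rm dep}(C\tau)$. In particular, for $0<\delta<1$,*

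$$\rho^{\rm dep}_{3n}(\sigma)\le\rho_n^{\rm iid}(C\sigma/\delta)+\delta .$$

*The constants do not depend on $n$, the class, the design law or the loss.*

PROOF. The first inequality follows from Theorem 2.1. By (1.2) and dominated convergence, $\int w(x/K)q(x)dx\to1$ as $K\to\infty$. Since $\nu_r\le 4q_\tau/3$, errors with marginal density $\nu_r$ or $q_\tau$ satisfy (1.5) at scale $C\tau$. This proves everything except the comparison of $\rho^*$ with $\rho^{\rm marg}$.

By Lemma A.1, $\nu_r\le(1+\delta)q_\tau$ with $\delta=C\sigma/\tau$. Let the errors be i.i.d. with density $\nu_r$ with probability $1/(1+\delta)$, and i.i.d. with density $\{(1+\delta)q_\tau-\nu_r\}/\delta$ otherwise. Each error then has density $q_\tau$, and the law of the data is within $\delta$ of $Q_{r,\tau}^n$. □

With the loss $\mathbf 1\{\inf_a\|\tilde r-r-a\|_1>x\}$ for an estimator $\tilde r$, the corollary compares $L_1$-rates in probability. Other norms, tests and confidence sets are covered in the same way. Since the randomization does not depend on $\mathcal R$, adaptive procedures remain adaptive.

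Note that $Q_{r+a,\tau}=Q_{r,\tau}$ for constant $a$, so the level of $r$ must be estimated separately. For centred errors the mean of the responses does this with variance $n^{-2}\sum_{i,j}\operatorname{cov}(\epsilon_i,\epsilon_j)+n^{-1}\operatorname{Var}r(T_1)$.

For functions of bounded variation, which include the classes of Gajek and Kałuszka, the new errors can be given a completely known law.

**COROLLARY 2.2.** *Let $w(x)=(1+|x|)^2$, $n\ge6$ and $\tau\ge C\sigma$, and let the design be uniform on $(0,1)$. Assume that $\sup|r|$ and the total variation of $r$ are at most $\sigma$, and that $n^{-1}\sum E\epsilon_i^2\le\sigma^2$. Then one randomization brings the data within distance $C\sigma/\tau$ of $\lfloor n/6\rfloor$ independent copies of*

$$\Big(T_1,\ r(T_1)-\int_0^1r+\zeta\Big),$$

*where $\zeta$ has density $q_\tau$ and is independent of $T_1$.*

PROOF. Let $\tau=1$ and $n_1=\lfloor n/2\rfloor$. Divide $(0,1)$ into $J=\lceil n^{1/2}\rceil$ equal cells. On a cell $I$ put $\tilde r=(J/n_1)\sum_{i\le n_1}Y_i\mathbf 1_I(T_i)$.

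Given the errors, the summands are independent, and the mean of $\tilde r$ differs by a constant from the cellwise average of $r$. Hence $g=r-\tilde r-\int(r-\tilde r)$ satisfies

$$E\int g^2\le C\sigma^2(1/J+J/n)\le C\sigma^2n^{-1/2}. \tag{2.4}$$

Condition on the errors and on $T_1,\dots,T_{n_1}$. For $i>n_1$,

$$Y_i-\tilde r(T_i)+\int\tilde r=g(T_i)+\Big(\epsilon_i+\int r\Big).$$

Apply (2.1) to these observations. Since $v(H)\le4\int z^2H(dz)$ for every law $H$, the condition $v(\mu_g)\le\eta$ fails with probability at most $C\sigma^2$, and the bound in (2.1) has expectation at most $C\sigma$.

Lemma A.1(i) gives $\|q(\cdot-z)-q+zq'\|\le Cz^2$, by Taylor's formula for $|z|\le1$ and by the triangle inequality for $|z|>1$. As $\mu_g$ is centred, on the event $v(\mu_g)\le\eta$ we have

$$\|\nu_g-q\|=\|b_{\mu_g}*(q-q*\mu_g)\|\le C\int g^2 .$$

Replacing $\nu_g$ by $q$ in the output therefore costs at most $Cn^{1/2}\int g^2$ in total variation. By (2.4) this has expectation at most $C\sigma^2$. Finally, add $\tilde r(T)-\int\tilde r$ to the response of each output pair with design point $T$. □

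We next remove the moment conditions. The proof uses a different randomization, based on an identity that holds for every fixed set of errors.

**THEOREM 2.2.** *Let $B\ge27$ be an integer, $n\ge2B$, $m=\lfloor n/B\rfloor-1$ and $\tau\ge CB\sigma$. There is a randomization, depending only on $n,B,\sigma,\tau$ and $q$, such that for every design law, every $r$ with $\sup|r|\le\sigma$ and every error vector,*

$$d(\text{output},Q^m_{r,\tau})\le\pi_0+Cne^{-cB}.$$

*Here $\pi_0$ is the probability that no interval of length $\sigma$ contains at least $3n/4$ of the errors.*

PROOF. Choose $m+1$ disjoint blocks of $B$ observations at random. Let $y_0$ be a median of the responses in the first block. Each of the other blocks produces one output pair, as follows.

Put $\Omega=1/(36\sigma)$. For $s$ in the block and $|\omega|\le\Omega$, let $x_s=e^{\mathrm i\omega(Y_s-y_0)}$. Let $U_j(x)$ be the average of $\prod_{s\in S}(1-x_s)$ over the $j$-element subsets $S$ of the block. Let $U_j^{(i)}(x)$ be the same average over the subsets not containing $i$. Pick $i$ uniformly from the block and put

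$$g(\omega)=x_i\sum_{j=0}^{B-1}U_j^{(i)}(x).$$

Then $g(0)=1$ and $g(-\omega)=\overline{g(\omega)}$. If $\sup|g|\le4$, draw $Y'$ from the density $\Lambda g$ of Lemma A.2, and otherwise put $Y'=0$. The output pair is $(T_i,Y')$.

To analyse this, condition on the errors and suppose that an interval of length $\sigma$ contains at least $3n/4$ of them. Call a block *good* if at most $B/3$ of its errors lie outside this interval. By the inequality of Hoeffding (1963) for sampling without replacement, all blocks are good except with probability $ne^{-B/72}$.

Condition further on a choice of good blocks and on the design points of the first block. The output pairs are now independent, so it suffices to show that each is within $Ce^{-cB}$ of $Q_{r,\tau}$.

If $\epsilon_s$ lies in the interval, then $|Y_s-y_0|\le3\sigma$ and $|1-x_s|\le1/12$. In every case $|1-x_s|\le2$. Thus, whatever the design points are,

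$$\frac1B\sum_s|1-x_s|\le\frac{13}{18}. \tag{2.5}$$

The average over $s\ne i$ is at most $3/4$, because $B\ge27$. Maclaurin's inequality gives $|U_j^{(i)}(x)|\le(3/4)^j$, so $\sup|g|\le4$.

Put

$$\xi_s=Ex_s=\hat\mu_r(\omega)e^{\mathrm i\omega(\epsilon_s-y_0)},\qquad g_t(\omega)=e^{\mathrm i\omega r(t)}/\hat\mu_r(\omega).$$

The function $g_t$ is analytic and bounded by $2$ on the complex disc $|\omega|\le2\Omega$. When $T_i=t$ we have $x_i=g_t\xi_i$. Writing $\xi_i=1-(1-\xi_i)$, we obtain

$$\frac1B\sum_i\xi_iU_j^{(i)}(\xi)=U_j(\xi)-U_{j+1}(\xi).$$

The design points are independent and the sum over $j$ telescopes. Therefore

$$E\{g(\omega)\mid T_i=t\}=g_t(\omega)\Big\{1-\prod_s(1-\xi_s)\Big\}. \tag{2.6}$$

The errors enter (2.6) only through the last product. By (2.5) and the inequality between arithmetic and geometric means, its modulus is at most $(13/18)^B$.

Since $\Lambda$ is linear, the conditional density of $Y'$ given $T_i=t$ is $\Lambda$ applied to (2.6). By Lemma A.2(i) and (iii), it differs by at most $Ce^{-cB}q_\tau$ from the function with Fourier transform $\hat q_\tau g_t$. By (1.3) that function is $\nu_r(\cdot-r(t))$. □

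Given $A>0$, a choice of $B$ of order $\log n$ makes the distance at most $\pi_0+n^{-A}$. Thus an expected loss bounded by $D$, such as the $L_1$-risk over a bounded class, transfers with an additive error of at most $D(\pi_0+n^{-A})$. The theorem holds for each of our weights, so the new errors may be given stretched exponential tails even when the original errors have no moments.

**THEOREM 2.3.** *Let the design be uniform on $(0,1)$ and let $\tau\ge C\sigma$. In each of the following cases, for every $n$ and every randomization of $n$ observations, there are a function $r$ with $\sup|r|\le\sigma$ and i.i.d. errors of the stated kind such that $d(\text{output},Q^m_{r,\tau})>1/2$.*

(i) *We have $\tau\le c\sigma\log m$, and the errors satisfy $P(|\epsilon_1|\le\sigma/2)\ge4/5$.*

(ii) *The density $q$ is built from the weight $(1+|x|)^{p'}$, the errors satisfy* (1.5) *with the weight $(1+|x|)^p$ for some $2\le p<p'$, and $m$ exceeds a number depending on $p$, $q$ and $\tau/\sigma$.*

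PROOF. We apply Lemma A.3 in suitable units.

(i) Choose units in which $\sigma=10$. Let $R$ be the least positive integer with $q_\tau([-R/2,R/2])\ge0.99$, so that $R\le C\tau$. Take $\alpha=1/10$ and $I=[R/2,3R/2]$. Then $\Delta\ge0.099-0.01$, and the condition on $m$ in the lemma follows from $\tau\le c\sigma\log m$. The errors lie in $[-5,5]$ with probability at least $0.98\cdot0.9\cdot47/48>4/5$.

(ii) Let $X$ have the law $H_0$ of the lemma. Choose units in which $\sigma\ge2$ and $E(1+|X|/\sigma)^p\le2$. For $R\ge2$ take $\alpha=R^{-p}$ and $I=[R-1,R+1]$. By submultiplicativity,

$$E(1+|\epsilon_1|/\sigma)^p\le1.02\{2+2R^{-p}(1+R/\sigma)^p\}\le2^{p+1},$$

which is (1.5). Moreover $\Delta=R^{-p}q_\tau([-1,1])-O(R^{-p'})$, which is positive for a sufficiently large fixed $R$. □

The errors in (i) satisfy the hypothesis of Theorem 2.2 with $\pi_0\le e^{-cn}$. Hence the noise level $\sigma\log n$ in that theorem has the right order as soon as $m$ is at least a fixed power of $n$.

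*Remark 2.1.* The reference law separates functions modulo constants as well as Gaussian regression does. If $\sup|r|,\sup|s|\le\sigma$ and $\tau\ge C\sigma$, then the Hellinger distance between $Q_{r,\tau}$ and $Q_{s,\tau}$ lies between constant multiples of $\tau^{-1}\inf_a\|r-s-a\|_2$, the norm being taken under the design law.

To see this let $\tau=1$. For the upper bound, shift $s$ by the optimal constant. Then use the identity $\nu_r-\nu_s=b_{\mu_r}*b_{\mu_s}*q*(\mu_s-\mu_r)$ and the bound $\|q(\cdot-x)-q(\cdot-x')\|\le C|x-x'|$ for $|x|,|x'|\le1$.

For the lower bound, fix $\omega>0$ with $\hat q(\omega)\ge1/2$. Given $T_1=t$, the characteristic function of the response at $\omega$ has modulus at least $1/2$ and the small argument $\omega r(t)-\arg\hat\mu_r(\omega)$. The conditional Hellinger distance is therefore at least $c|r(t)-s(t)-a|$ for a constant $a$.

*Remark 2.2.* Dependence can destroy more than the level of $r$. Take a stretched exponential weight and a uniform design. Let $r=\pm\sigma$ on the cells of a fine partition, with equally many signs of each kind arranged at random. As the partition is refined, the average of $Q^n_{r,\tau}$ tends to $Q^n_{0,\tau}$ in total variation.

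The errors constructed in the proof of Corollary 2.1 are here uncorrelated and have the known marginal $q_\tau$. Even so, every test of $r=0$ against these centred alternatives has a worst-case error probability of at least $1/2-C\sigma/\tau$. With independent errors of density $q_\tau$, the sample variance gives a consistent test.

*Remark 2.3.* For fixed $\tau/\sigma$ the bound in Theorem 2.1 does not tend to zero, so that theorem transfers rates in probability rather than expected risks. For polynomial weights the reference errors have moments only of order less than $p-1$. We do not know whether the last inequality of Corollary 2.1 holds with the same polynomial moment on both sides. Nor do we know whether the factor $B$ in the sample size of Theorem 2.2 is needed.

## Appendix

For a probability measure $H$, a signed measure or function $a$, and a function $g$, put

$$u(z)=\min(z^2,1)w(z),\qquad v(H)=\int u\,dH,\qquad |a|_w=\int w\,d|a|,\qquad \|g\|^2=\int g^2/q .$$

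**LEMMA A.1.** *There is $\eta\in(0,1]$ for which the following statements hold.*

(i) *We have $|q*a|\le|a|_wq$, $\ \|a*g\|\le|a|_w\|g\|$ and $\|q(\cdot-z)-q\|^2\le Cu(z)$. Also $|q^{(k)}|\le M^kq$ for all $k$, where $M=|\chi'|_w\ge1$.*

(ii) *If $v(H)\le\eta$, there is a signed measure $b_H$ with $|b_H|_w\le4/3$ and $\hat b_H\hat H=1$ on $[-1,1]$. The function $k_H=q*b_H$ is a probability density, and*

$$|k_H-q|\le\min\{1/3,\,Cv(H)^{1/2}\}\,q .$$

(iii) *For $0<\lambda\le1/2$ we have $u(\lambda x)\le C\lambda^2w(x)$. If $v(H)\le1$, then $v(F*H)\le C\{v(F)+v(H)\}$ for every probability measure $F$.*

PROOF. (i) The first inequality follows from (1.2). So does $\|g(\cdot-z)\|^2\le w(z)\|g\|^2$, whence

$$\|a*g\|\le|a|_{\sqrt w}\,\|g\|\le|a|_w\|g\| .$$

For $W=w$ and for $W=\sqrt w$,

$$|\chi(\cdot-z)-\chi|_W\le C\min(|z|,1)W(z). \tag{A.1}$$

This follows by integrating $\chi'$ when $|z|\le1$, and from the triangle inequality when $|z|>1$. Since $q=q*\chi$, we have

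$$q(\cdot-z)-q=q*\{\chi(\cdot-z)-\chi\},\qquad q^{(k)}=q*(\chi')^{*k}.$$

These give the remaining assertions, with $M\ge\sup_\omega|\omega\hat\chi(\omega)|\ge1$.

(ii) Put $a=\chi-\chi*H$. By (A.1), the Cauchy–Schwarz inequality and $w\le w(1)+u$,

$$|a|_w\le C\int\min(|z|,1)w(z)H(dz)\le Cv(H)^{1/2}\le1/4$$

for small $\eta$. The norm $|\cdot|_w$ is submultiplicative under convolution, so $b_H=\sum_{j\ge0}a^{*j}$ converges and $|b_H|_w\le4/3$. On $[-1,1]$ we have $\hat b_H=1/(1-\hat a)=1/\hat H$. Finally $|k_H-q|\le\frac43|a|_wq$ and $\hat k_H(0)=1$.

(iii) For the polynomial weight,

$$u(\lambda x)\le2^p\max(|\lambda x|^2,|\lambda x|^p)\le2^p\lambda^2w(x).$$

For the other weight, $u(\lambda x)\le\lambda^2x^2\exp(2^{-\gamma}|x|^\gamma)\le C\lambda^2w(x)$. The last assertion follows from $u(x+y)\le2u(x)w(y)+2u(y)w(x)$ and $w\le w(1)+u$. □

**LEMMA A.2.** *Let $B$ be a positive integer, $\Omega>0$ and $\tau\ge CB/\Omega$. There is a linear map $\Lambda$ from continuous complex functions on $[-\Omega,\Omega]$ to functions on the line with the following properties.*

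(i) *$|\Lambda g|\le2\sup|g|\;q_\tau$.*

(ii) *If $g(0)=1$, $g(-\omega)=\overline{g(\omega)}$ and $\sup|g|\le4$, then $\Lambda g$ is a probability density.*

(iii) *If $g$ is analytic and bounded by $2$ on $|\omega|\le2\Omega$, then $\Lambda g$ differs by at most $C2^{-B}q_\tau$ from the function with Fourier transform $\hat q_\tau g$.*

PROOF. We use two classical facts (see Timan (1963)). First, the de la Vallée Poussin mean $V$ of the Chebyshev expansion on $[-\Omega,\Omega]$ is a linear operator of uniform norm at most $3$. It takes values in the polynomials of degree at most $2B$, fixes those of degree at most $B$, and commutes with reflection and conjugation. Second, by V. A. Markov's inequality, a polynomial of degree at most $D$ that is bounded by one on $[-1,1]$ has $k$-th coefficient of modulus at most $D^k/k!$.

Write $Vg=\sum a_k\omega^k$ and define

$$\Lambda g=g(0)q_\tau+\sum_{k=1}^{2B}a_k\mathrm i^kq_\tau^{(k)} .$$

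By the two facts and Lemma A.1(i),

$$|\Lambda g-g(0)q_\tau|\le3\sup|g|\,\big(e^{2BM/(\Omega\tau)}-1\big)q_\tau\le\tfrac14\sup|g|\;q_\tau .$$

This gives (i). In (ii) the numbers $a_k\mathrm i^k$ are real, so $\Lambda g$ is real. It is nonnegative by the last display, and its integral is $g(0)=1$.

In (iii) the Taylor coefficients $t_k$ of $g$ satisfy $|t_k|\le2(2\Omega)^{-k}$. Since $1/\tau\le M/\tau\le\Omega$, the function with transform $\hat q_\tau g$ is $\sum_{k\ge0}t_k\mathrm i^kq_\tau^{(k)}$, and its $k$-th term is bounded by $2^{1-k}q_\tau$. The sum over $k\le B$ equals $\Lambda p_B$, where $p_B$ is the Taylor polynomial of $g$ of degree $B$. As $|g-p_B|\le2^{1-B}$ on $[-\Omega,\Omega]$, the assertion follows from (i). □

In the last lemma we write $q_\tau(I)=\int_Iq_\tau$, and we let $H_0(y)=2^{-|y|}/3$ for $y\in\mathbb Z$.

**LEMMA A.3.** *Let the design be uniform on $(0,1)$ and let $\tau\ge C$. For a positive integer $R$, a number $\alpha\in(0,1/2]$ and an interval $I$, put*

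$$H=(1-\alpha)H_0+\alpha H_0(\cdot-R),\qquad\Delta=\alpha q_\tau(I-R)-q_\tau(I)-q_\tau(I-2R).$$

*Suppose that $\Delta>0$ and $m\ge(C^R/\Delta)^{14}$. Then for every $n$ and every randomization there are a function $r$ with values in $\{0,1\}$, and i.i.d. errors with law between $0.98H$ and $1.02H$, such that $d(\text{output},Q^m_{r,\tau})>1/2$.*

PROOF. Put $a=1/200$. For $z\in[-a,0]$ define $\theta$ by $z=-\theta/(1-\theta)$, and let

$$F_z(y)=(1-\theta)^{-1}\sum_{k\ge0}z^kH(y-k).$$

Since $H(y-k)\le2^kH(y)$, this is a probability law between $0.98H$ and $1.02H$. Its convolution with the Bernoulli($\theta$) law is $H$.

Let the errors be i.i.d. with law $F_z$. Let $r$ take independent Bernoulli($\theta$) values on $J$ equal cells, where $J$ is large in terms of $n$ and $m$. Suppose, to the contrary, that some randomization with output $(T_l',Y_l')_{l\le m}$ has distance at most $1/2$ for all such $z$ and $r$.

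Let $\mathcal E$ be the event that $T_1,\dots,T_n$ lie in distinct cells. On $\mathcal E$ the responses are i.i.d. with law $H$. So the joint law of data and output, restricted to $\mathcal E$, does not depend on $z$.

On $\mathcal E$, put $\lambda_{lk}=H(Y_i-k)/H(Y_i)$ if $T_l'$ shares its cell with some $T_i$, and $\lambda_{lk}=1$ otherwise. Given data and output, the values of $r$ on different cells are independent. By Bayes' formula, $r(T_l')=0$ has conditional probability $\sum_kz^k\lambda_{lk}$. Define

$$\phi_k=\frac1m\sum_{l=1}^m\mathbf 1_I(Y_l')\lambda_{lk}-q_\tau(I-k),\qquad\Phi(z)=\sum_{k\ge0}\phi_kz^k .$$

Then $|\phi_k|\le2^k$. Since $H(y)+H(y-2R)\ge\alpha H(y-R)$ for all $y$, we also have

$$\phi_0+\phi_{2R}-\alpha\phi_R\ge\Delta . \tag{A.2}$$

We show that these coefficients must nevertheless be small. Consider

$$S=\frac1m\sum_{l=1}^m\mathbf 1\{Y_l'\in I,\ r(T_l')=0\},\qquad s(z)=\sum_{k\ge0}z^kq_\tau(I-k).$$

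If $r=1$ on a fraction $\theta'<1/2$ of the cells, then by (1.3) the mean of $S$ under $Q_{r,\tau}^m$ is $s(-\theta'/(1-\theta'))$. Its variance is at most $1/(4m)$. Moreover $\theta'\to\theta$ in probability as $J\to\infty$, uniformly in $z$.

So for large $J$, the event that the $T_l'$ lie in distinct cells and $|S-s(z)|\le6m^{-1/2}$ has probability at least $0.97$ under the reference law. For the output it then has probability at least $0.47$. We may also assume that $P(\mathcal E)\ge0.99$.

On $\mathcal E$, and when the $T_l'$ lie in distinct cells, $S$ has conditional mean $s(z)+\Phi(z)$ and conditional variance at most $1/(4m)$. Chebyshev's inequality gives

$$P\{\mathcal E,\ |\Phi(z)|\le11m^{-1/2}\}\ge0.45\qquad\text{for every }z\in[-a,0].$$

The law of the function $\Phi$ on $\mathcal E$ does not depend on $z$. By Fubini's theorem, some realization satisfies $|\Phi|\le11m^{-1/2}$ on a closed subset of $[-a,0]$ of measure at least $a/4$.

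For $N\ge1$, choose $z_0<\dots<z_N$ in this set with gaps at least $a/(4N)$. Their Lagrange polynomials satisfy, for complex $|z|\le a$,

$$\sum_j|\ell_j(z)|\le\sum_j\frac{(8N)^N}{j!(N-j)!}\le(16e)^N\le44^N .$$

On $[-a,0]$ the function $\Phi$ differs from its Taylor polynomial of degree $N$ by at most $100^{-N}$. Interpolating this polynomial at the $z_j$ and using Cauchy's inequality, we obtain

$$|\phi_k|\le200^k\big(11\cdot44^Nm^{-1/2}+2^{-N}\big),\qquad k\le N .$$

Put $K=8\cdot200^{2R}/\Delta$, and let $N$ be the least integer with $2^N\ge K$. Then $N\ge2R$ and $44^N\le(2K)^6$. The assumption on $m$ gives $m^{1/2}\ge704K^7$, so $|\phi_k|\le\Delta/4$ for all $k\le2R$. This contradicts (A.2). □
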